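# CRITICALITY OF ALL LIMIT POINTS FOR A CLASS OF QUASI-NEWTON TRUST REGION ALGORITHMS UNDER A ŁOJASIEWICZ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust region algorithms for minimizing a $C^2$ function subject to simple bounds are considered, with bounded iterates but possibly unbounded Hessian approximations. It is shown that every limit point is critical if the objective satisfies a weak Łojasiewicz condition and the $k$th approximation is $O(\sqrt k)$. The first requirement is met by analytic, semialgebraic, and generic objectives, and the second by the dense and sparse Powell symmetric Broyden (PSB) updates. For the same objectives, the conclusion also holds for a safeguarded BFGS algorithm with exact model minimization and an update at every iteration. The active bounds are then determined in finitely many iterations, provided that strict complementarity holds and that the step retains the bounds active at the Cauchy point. Two counterexamples are given. The growth exponent $1/2$ cannot be increased, even for polynomials, and the PSB algorithm with exact steps can have a noncritical limit point on a $C^2$ function of two variables.

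**Key words.** trust regions, quasi-Newton methods, convergence theory, optimization with bounds, Łojasiewicz inequality

**AMS(MOS) subject classifications.** primary 65K05; secondary 90C30, 90C53

This paper concerns a hypothesis on which the convergence theory of Conn, Gould, and Toint [6] and their corrected proof of active set determination [7] both depend. Our aim is to decide whether algorithms using secant updates satisfy it. We keep the notation of [6] and [7] where possible and omit their scaling matrices, but no knowledge of either paper is needed. The labels (AS.$i$) refer to our own assumptions unless otherwise stated.

## 1. The question.

Let $B_k$ be the Hessian approximation at iteration $k$ of a trust region algorithm for minimizing $f$, and let

$$b_k \stackrel{\rm def}{=} 1+\max_{i\le k}\|B_i\|.$$

Secant updates provide no a priori bound on these matrices. For unconstrained problems, Powell proved that the gradients are nevertheless not bounded away from zero, first for the PSB update [17] and later whenever $b_k=O(k)$ [18]. This is extended to simple bounds in [6], under the condition $\sum 1/b_k=\infty$.

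Such results provide *one* critical limit point. To prove that *all* limit points are critical, and that the active set is determined, [6] and [7] also assume that

$$\lim_{k\to\infty} b_k\,[f(x_k)-f(x_{k+1})]=0. \tag{1}$$

This is their assumption (AS.6). Unless the matrices are bounded, it is a hypothesis on the outcome of the computation.

To our knowledge, (1) has not been established for the classical updates on nonconvex problems; see [8, §8.4] for the standard theory. The recent analysis [19] proves that the gradients tend to zero for bounded matrices, and obtains a lower limit for growing ones. The complexity bounds of [10] and [12] concern the first iterate with a small criticality measure. The identification theorem of [4] presupposes a convergent sequence. Łojasiewicz inequalities are applied to trust region and quasi-Newton methods in [1], [16], and [21], but with further conditions on the steps or for modified algorithms.

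The obstacle is that a large $B_k$ allows a long step from a noncritical point, almost along a level set, with a decrease of order $1/b_k$ only. A sparse sequence of such steps is compatible with $\sum 1/b_k=\infty$. We exclude them by showing that the whole remaining decrease is $o(1/b_k)$, which is stronger than (1).

Theorem 7 proves this for bounded iterates, under a weak Łojasiewicz condition, when $b_k=O(\sqrt k)$. It thus covers the unmodified PSB update with any step giving a fraction of the Cauchy decrease. It also covers the safeguarded BFGS algorithm specified in (AS.4) below. Theorem 8 deduces active set determination under strict complementarity and the step condition of [7]. Theorem 10 shows that the growth rates are sharp. Theorem 11 shows that, for general $C^2$ functions, the PSB algorithm can violate (1) and have a noncritical limit point.

No claim is made for the SR1 or DFP updates, or for BFGS with skipped updates. We also do not know whether the function in Theorem 11 can be taken to be $C^\infty$.

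## 2. The algorithms and the assumptions.

We minimize $f$ on $X=\{x\in\mathbb R^n: l\le x\le u\}$, where $l_i<u_i$ and the bounds may be infinite. Norms are Euclidean, $P$ is the projection on $X$, and $I(x)$ is the set of bounds active at $x$. Criticality is measured by

$$\chi(x)\stackrel{\rm def}{=}\big(\nabla f(x)^T(x-P[x-\nabla f(x)])\big)^{1/2}\ \ge\ \|x-P[x-\nabla f(x)]\|. \tag{2}$$

This function is continuous, vanishes exactly at critical points, and equals $\|\nabla f(x)\|$ when there are no bounds. We write $g_k=\nabla f(x_k)$ and $\chi_k=\chi(x_k)$. The model is

$$m_k(x_k+s)=f(x_k)+g_k^Ts+\tfrac12 s^TB_ks,$$

where $B_k$ is symmetric.

The path $P[x_k-tg_k]$, $t\ge0$, has at most $n$ straight pieces. We write it as $x_k+z_k(\sigma)$, where $\sigma$ is arc length, and keep $z_k$ constant beyond the end of the path if its length is finite. Let $\sigma_k^C$ be the first $\sigma$ at which either $\|z_k(\sigma)\|$ equals the radius $\Delta_k$ or the right derivative of the model along the path is nonnegative. The *Cauchy point* is $x_k^C=x_k+z_k(\sigma_k^C)$.

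Fix $0<\mu<\eta<1$, $0<\gamma_0\le\gamma_1<1<\gamma_2$, $0<\beta\le1$, and $0<\Delta_0\le\Delta_{\max}<\infty$. Iteration $k$ selects any $s_k$ with $x_k+s_k\in X$, $\|s_k\|\le\Delta_k$, and

$$\delta_k\stackrel{\rm def}{=}f(x_k)-m_k(x_k+s_k)\ \ge\ \beta\,[f(x_k)-m_k(x_k^C)]. \tag{3}$$

Let $\rho_k=[f(x_k)-f(x_k+s_k)]/\delta_k$. If $\rho_k>\mu$, the iteration is successful, we write $k\in S$, and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$. The new radius satisfies

$$\Delta_{k+1}\in\begin{cases}[\Delta_k,\ \min(\gamma_2\Delta_k,\Delta_{\max})]&\text{if }\rho_k\ge\eta,\\ [\gamma_1\Delta_k,\ \Delta_k]&\text{if }\mu<\rho_k<\eta,\\ [\gamma_0\Delta_k,\ \gamma_1\Delta_k]&\text{if }\rho_k\le\mu.\end{cases}$$

The algorithm stops if it reaches a critical point, and we consider only infinite runs.

**(AS.1)** The function $f$ is twice continuously differentiable on $\mathbb R^n$, the sequence $\{x_k\}$ is bounded, and $\chi_k>0$ for all $k$.

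Let $\Lambda\ge1$ bound $\|\nabla^2f\|$ on a ball containing all the points $x_k$, $x_k+s_k$, and $P[x_k-g_k]$. Let $L$ be the set of limit points of $\{x_k\}$, and put

$$r_k\stackrel{\rm def}{=}f(x_k)-\lim_{j\to\infty}f(x_j).$$

We denote by $\nabla^Rf(x)$ the gradient with zeros in the components of the variables that are at a bound.

**(AS.2)** For every $x_*\in L$ and $\varepsilon>0$, we have $f(x)-f(x_*)\le\varepsilon\|\nabla^Rf(x)\|$ for all $x\in X$ sufficiently near $x_*$.

This assumption holds if $f$ is analytic or semialgebraic, and more generally if it is definable in an o-minimal structure. For such a function $h$ and any point $x_*$, the Kurdyka–Łojasiewicz theorem [14], [11], [2] provides a continuous concave $\psi$, differentiable for small positive arguments, such that $\psi(0)=0$ and

$$\psi'(h(x)-h(x_*))\,\|\nabla h(x)\|\ge1$$

for all $x$ near $x_*$ with $h(x)>h(x_*)$. Since $t\psi'(t)\le\psi(t)\to0$, we obtain (AS.2) by applying this theorem to the restrictions of $f$ to the affine hulls of the faces containing $x_*$. Convex functions also satisfy (AS.2), by the gradient inequality.

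We will sometimes use a stronger assumption, with an exponent $p\in(\frac12,1]$.

**(AS.3)** For every $x_*\in L$, there is a $c>0$ such that $f(x)-f(x_*)\le c\|\nabla^Rf(x)\|^{2p}$ for all $x\in X$ near $x_*$.

We now specify the updates. Let $y_k=\nabla f(x_k+s_k)-g_k$, and let $\mathcal B$ be a linear space of symmetric matrices containing $B_0$ and all Hessians of $f$. The *PSB update* takes for $B_{k+1}$ the matrix $B\in\mathcal B$ with $Bs_k=y_k$ that is nearest to $B_k$ in the Frobenius norm [9]. This includes Powell's dense formula [17] and Toint's sparse formula [20]. It may be applied at any subset of the iterations, with $B_{k+1}=B_k$ at the others.

For the BFGS update we require more.

**(AS.4)** The matrix $B_0$ is positive definite and, at every iteration,

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{\hat y_k\hat y_k^T}{s_k^T\hat y_k},\qquad 0<\|\hat y_k\|^2\le M s_k^T\hat y_k, \tag{4}$$

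for a constant $M>0$. The point $x_k+s_k$ minimizes $m_k$ on the intersection of $X$ and the trust region, either freely or with the bounds in $I(x_k^C)$ held active. Finally, $\Delta_{k+1}=\min(\gamma_2\Delta_k,\Delta_{\max})$ whenever $\rho_k\ge\eta$.

One may take $\hat y_k=y_k$ whenever this vector passes the test in (4) with a preset constant. Otherwise, in the spirit of [13], the vector $\hat y_k=y_k+\max(1,2\|y_k\|/\|s_k\|)s_k$ passes it with $M=9\Lambda$.

## 3. Estimates of the decrease.

We begin with a variant of the usual Cauchy estimate [6].

LEMMA 1. *Assume* (AS.1) *holds. Then*

$$\delta_k\ge\kappa\chi_k\min[\chi_k/\omega_k,\Delta_k]\quad\text{and}\quad(1-\rho_k)\delta_k\le\Lambda\omega_k\Delta_k^2, \tag{5}$$

*with $\kappa=\beta/2$ and $\omega_k=b_k$. If, moreover, a variable with $|[g_k]_i|\ge a>0$ keeps moving along the path for $0\le\sigma<\tau$, then*

$$\sigma_k^C\ge\min[a/b_k,\Delta_k,\tau]\quad\text{and}\quad\delta_k\ge\tfrac12\beta a\min[a/b_k,\Delta_k,\tau]. \tag{6}$$

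*Proof.* Let $\phi(\sigma)=-g_k^Tz_k(\sigma)$. Its right derivative is the norm of the part of $g_k$ belonging to the variables that are still moving. Hence $\phi$ is concave and nondecreasing.

If $D(t)$ is the speed of $P[x_k-tg_k]$, then $\chi_k^2=\int_0^1D^2\,dt$. The arc length at $t=1$ is therefore $\int_0^1D\,dt\le\chi_k$. Thus $\phi(\chi_k)\ge\chi_k^2$, and concavity gives

$$-g_k^Tz_k(\sigma)\ge\chi_k\sigma\qquad(0\le\sigma\le\chi_k). \tag{7}$$

Put $h(\sigma)=\phi(\sigma)-\frac12b_k\sigma^2$. Since $\|z_k(\sigma)\|\le\sigma$, the right derivative of the model along the path is at most $-h'(\sigma)$. It follows that $\sigma_k^C$ is at least the maximizer of the strictly concave function $h$ on $[0,\Delta_k]$, and that

$$f(x_k)-m_k(x_k^C)\ge\max_{0\le\sigma\le\Delta_k}h(\sigma).$$

The first part of (5) follows from (3) and (7) by taking $\sigma=\min[\chi_k/b_k,\Delta_k]$. In the situation of (6), we have $h'(\sigma)\ge a-b_k\sigma$ on $[0,\tau)$, which gives both assertions.

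Finally,

$$(1-\rho_k)\delta_k=f(x_k+s_k)-m_k(x_k+s_k)\le\tfrac12\big(\Lambda\|s_k\|^2-s_k^TB_ks_k\big), \tag{8}$$

which implies the second part of (5). □

LEMMA 2. *Assume* (AS.1) *holds and the PSB update is used. Then $b_k=O(\sqrt k)$.*

*Proof.* The matrix $H_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$ belongs to $\mathcal B$ and satisfies $H_ks_k=y_k$. Let $\Pi_k$ be the orthogonal projector of $\mathcal B$ on $\{B\in\mathcal B:Bs_k=0\}$. An update gives

$$B_{k+1}=\Pi_kB_k+(H_k-\Pi_kH_k).$$

The two terms are orthogonal, so $\|B_{k+1}\|_F^2\le\|B_k\|_F^2+n\Lambda^2$. □

For BFGS we only have a linear bound on $b_k$, but the curvature that limits the decrease is bounded on average. The use of the trace for this purpose is classical; see [5].

LEMMA 3. *Assume* (AS.1) *and* (AS.4) *hold. Then* (5) *also holds with*

$$\kappa=\frac1{8(n+1)},\qquad\omega_k=1+\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}.$$

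*Moreover, $b_k=O(k)$ and $\sum_{k<N}\omega_k=O(N)$.*

*Proof.* All $B_k$ are positive definite, and (4) gives

$$\operatorname{tr}B_N+\sum_{k<N}(\omega_k-1)\le\operatorname{tr}B_0+MN.$$

This proves the last two assertions. The second part of (5) follows from (8).

For the first part, we drop the index $k$ and write $\|v\|_B^2=v^TBv$. Optimality of $s$ gives $(g+Bs)^T(v-s)\ge0$ for every step $v$ admissible in (AS.4). Hence

$$\delta\ge-g^Tv-v^TBs+\tfrac12\|s\|_B^2. \tag{9}$$

Let $z^C=x^C-x$ and $\delta^C=f(x)-m(x^C)$. For $v=z^C$, inequality (9) reads $\delta\ge\delta^C+\frac12\|s-z^C\|_B^2$.

On each straight piece $w$ of the path before $x^C$, the model is a nonincreasing convex quadratic, so it decreases by at least $\frac12\|w\|_B^2$. There are at most $n$ pieces, and the Cauchy–Schwarz inequality yields

$$\|z^C\|_B^2\le2n\delta,\qquad\|s\|_B^2\le2(n+1)\delta. \tag{10}$$

If $\|Bs\|\ge\chi/2$, then (10) gives $\delta\ge\kappa\chi^2/\omega$. Otherwise, put $\sigma=\min[\chi,\Delta]$. If $\sigma^C\le\sigma$, then $v=z(\sigma)$ is admissible, because the bounds active at $x^C$ remain active further along the path. In this case (7) and (9) give $\delta\ge\frac12\chi\sigma$. If $\sigma^C>\sigma$, then (7) and (10) give

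$$\chi\sigma\le-g^Tz^C=\delta^C+\tfrac12\|z^C\|_B^2\le(n+1)\delta.$$

The first part of (5) holds in every case. □

The next lemma relates criticality to the remaining decrease. Its first case uses the counting argument of [18]; compare [10]. The treatment of exceptional iterations in its second case is inspired by the analysis of random models [3].

LEMMA 4. *Assume* (AS.1) *holds, and let $\varepsilon_N=\min_{k<2N}\chi_k$. If $b_k=O(k)$, then*

$$\varepsilon_N^2=O\big(\bar\omega\,r_N/N+N^{-4}\big) \tag{11}$$

*with $\bar\omega=b_{2N}$. If* (AS.4) *holds, then* (11) *holds with a constant $\bar\omega$.*

*Proof.* We use (5) as given by Lemma 1 in the first case and by Lemma 3 in the second. The constant $\bar\omega\ge1$ of the second case is chosen below. We may suppose that $\varepsilon_N\ge N^{-2}$. Define

$$\bar\Delta=c_0\varepsilon_N/\bar\omega,\qquad c_0=\min[\kappa(1-\eta)/\Lambda,\ \Delta_0/\chi_0],$$

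so that $\bar\Delta\le\Delta_0$.

Call an iteration $k<2N$ *regular* if $\omega_k\le\bar\omega$, and let $q$ be the number of the others. In the first case $q=0$. In the second, $q\le c_1N/\bar\omega$ by Lemma 3, with $c_1$ independent of $\bar\omega$. By (5), a regular iteration with $\Delta_k\le\bar\Delta$ has $\rho_k\ge\eta$.

Now consider

$$t_k=\max[0,\log(\gamma_0\bar\Delta/\Delta_k)].$$

We have $t_0=0$. This quantity does not increase at a regular iteration, and it increases by at most $\log(1/\gamma_0)$ at any other. In the first case it is therefore always zero. In the second, each regular iteration with $\Delta_k\le\gamma_0\bar\Delta/\gamma_2$ reduces it by $\log\gamma_2$.

Consequently $t_{2N}=O(q)$, and all but $O(q)$ of the iterations $k<2N$ satisfy

$$\omega_k\le\bar\omega\quad\text{and}\quad\Delta_k>\gamma_0\bar\Delta/\gamma_2. \tag{12}$$

The constants in $O(q)$ depend only on $\gamma_0,\gamma_1,\gamma_2$, here and below.

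Let $\nu$ be the number of successful iterations with $N\le k<2N$. Then

$$\gamma_0\bar\Delta e^{-t_{2N}}\le\Delta_{2N}\le\Delta_{\max}\gamma_2^{\nu}\gamma_1^{N-\nu}.$$

Since $\log(\Delta_{\max}/\bar\Delta)=O(\log N)$, we obtain

$$\nu\ge\theta N-O(q)-O(\log N),\qquad\theta=\frac{\log(1/\gamma_1)}{\log(\gamma_2/\gamma_1)}.$$

In the second case, we now fix $\bar\omega$ so large that the two $O(q)$ losses total at most $\theta N/4$. In both cases, for large $N$, at least $\theta N/2$ successful iterations with $N\le k<2N$ satisfy (12). By (5), each of them reduces $f$ by at least $\mu\kappa c_0\gamma_0\varepsilon_N^2/(\gamma_2\bar\omega)$. These reductions add up to at most $r_N$, which proves (11). □

## 4. Criticality of all limit points.

We first transfer the Łojasiewicz conditions to the measure $\chi$.

LEMMA 5. *Assume* (AS.1) *holds. Then* (AS.2) *implies $r_k=o(\chi_k)$, and* (AS.3) *implies $r_k=O(\chi_k^{2p})$.*

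*Proof.* Suppose that the conclusion fails along a subsequence. Since $r_k\to0$, we have $\chi_k\to0$ along it, and we may assume that it converges to some $x_*\in L$. By (2), the points $x_k^+=P[x_k-g_k]$ have the same limit.

For a variable that is free at $x_k^+$, we have $[g_k]_i=[x_k-x_k^+]_i$. Hence (2) and Taylor's theorem give

$$\|\nabla^Rf(x_k^+)\|\le(1+\Lambda)\chi_k,\qquad r_k\le f(x_k^+)-f(x_*)+(1+\Lambda)\chi_k^2.$$

Applying (AS.2) or (AS.3) at $x_k^+$ now gives a contradiction. □

LEMMA 6. *Assume* (AS.1) *holds and $b_kr_k\to0$. Let $x_*\in L$ and $c>0$, and suppose that*

$$\delta_k\ge c\min[1/b_k,\Delta_k] \tag{13}$$

*for all large $k\in S$ such that $x_k$ lies in a fixed neighborhood of $x_*$. Then $x_k\to x_*$, and $\Delta_k\le r_k/(\mu c)$ for all large $k\in S$.*

*Proof.* For the indices in question, $r_k-r_{k+1}\ge\mu c\min[1/b_k,\Delta_k]$. Since $b_kr_k\to0$, the minimum eventually equals $\Delta_k$. Thus every late iteration starting in the neighborhood, successful or not, satisfies

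$$\|x_{k+1}-x_k\|\le(r_k-r_{k+1})/(\mu c).$$

Start from an iterate that is close enough to $x_*$ and has $r_k$ small enough. Summing the last inequality shows that the sequence never leaves the neighborhood and has finite length. Both assertions follow. □

We can now prove the main result.

THEOREM 7. *Assume* (AS.1) *and one of the following conditions hold:*

(a) (AS.2) *holds and $b_k=O(\sqrt k)$, as is the case for the PSB update;*

(b) (AS.2) *and* (AS.4) *hold;*

(c) (AS.3) *holds and $b_k=o(k^p)$.*

*Then $r_k=o(k^{-\alpha})$, with $\alpha=\frac12$, $1$, and $p$, respectively. Moreover,*

$$\lim_{k\to\infty}b_kr_k=0\quad\text{and}\quad\lim_{k\to\infty}\chi_k=0. \tag{14}$$

*In particular,* (1) *holds and every limit point is critical.*

*Proof.* Lemma 4 shows that $\varepsilon_N\to0$. As every $\chi_k$ is positive, an index $k<2N$ with $\chi_k=\varepsilon_N$ must tend to infinity with $N$. Since $r_{2N}\le r_k$ for that index, Lemma 5 gives $r_{2N}=o(\varepsilon_N)$ in cases (a) and (b), and $r_{2N}=O(\varepsilon_N^{2p})$ in case (c).

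Put $R_N=N^\alpha r_N$. Substituting (11), we find in the three cases that

$$\begin{aligned}
\text{(a)}\qquad R_{2N}^2&=o(N\varepsilon_N^2)=o\big(\sqrt N\,r_N+N^{-3}\big),\\
\text{(b)}\qquad R_{2N}^2&=o(N^2\varepsilon_N^2)=o\big(Nr_N+N^{-2}\big),\\
\text{(c)}\qquad R_{2N}^{1/p}&=O(N\varepsilon_N^2)=O\big(b_{2N}r_N+N^{-3}\big).
\end{aligned}$$

Each right-hand side is $o(1+R_N)$, and each exponent on the left is at least one. Therefore

$$R_{2N}=o(1+R_N).$$

Along the powers of two, this relation shows first that $R_N$ is bounded and then that it tends to zero. Since $r_k$ is nonincreasing, $k^\alpha r_k\to0$ along all integers. In each case $b_k=O(k^\alpha)$, and the first limit in (14) follows.

Suppose now that some $x_*\in L$ is not critical. Then $\chi$ is bounded away from zero near $x_*$, so Lemma 1 gives (13). By Lemma 6, the whole sequence converges to $x_*$, which contradicts $\varepsilon_N\to0$. Thus every limit point is critical. The second limit in (14) follows because the iterates are bounded. □

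## 5. Determination of the active set.

As in [6] and [7], we now require that

$$I(x_k^C)\subseteq I(x_k+s_k)\quad\text{for all }k, \tag{15}$$

and that strict complementarity holds.

**(AS.5)** At each critical point $x_*\in L$, we have $[\nabla f(x_*)]_i\ne0$ for every variable $i$ that is at a bound.

The proof below borrows from [7] the device of examining an unsuccessful iteration followed by a successful one. It needs no information on the connected components of $L$.

THEOREM 8. *Assume the hypotheses of Theorem* 7, (AS.5), *and* (15) *hold. Then $I(x_k)=I(x_*)$ for all sufficiently large $k$ and every $x_*\in L$.*

*Proof.* We first show that $I(x_k)\subseteq I(x_k^C)$ for large $k$. Otherwise, some bound is active at $x_k$ but not at $x_k^C$ along a convergent subsequence. The limit is critical by Theorem 7, and the bound is active there. By (AS.5), the direction $-g_k$ eventually pushes against this bound, so the path cannot leave it. This is a contradiction.

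Together with (15), this shows that $I(x_k)$ is eventually nondecreasing. It is therefore eventually equal to a fixed set $J$, and $J\subseteq I(x_*)$ for every $x_*\in L$. Note also that $S$ is infinite, since no iterate is critical.

Suppose that a bound on variable $i$ belongs to $I(x_*)\setminus J$. For $x_k$ near $x_*$, the direction $-g_k$ points towards this bound and $|[g_k]_i|\ge a$, for some fixed $a>0$. Let $\tau_k$ be the arc length at which the path reaches the bound. This number depends only on $x_k$, and (6) holds with $\tau=\tau_k$.

If $k\in S$ is large, then (15) and $I(x_{k+1})=J$ imply $\sigma_k^C<\tau_k$. The first part of (6) then gives

$$\tau_k>\min[a/b_k,\Delta_k],$$

and the second part gives (13). By Lemma 6 and (14), we conclude that $x_k\to x_*$ and that

$$b_kΔ_k\to0\quad\text{and}\quad\tau_k>\Delta_k\qquad(k\in S,\ k\text{ large}). \tag{16}$$

Now let $k$ be large, with $k\in S$ or $k+1\in S$. If $k\notin S$, then $x_{k+1}=x_k$, and hence

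$$\tau_k=\tau_{k+1}>\Delta_{k+1}\ge\gamma_0\Delta_k,\qquad b_k\Delta_k\le b_{k+1}\Delta_{k+1}/\gamma_0.$$

In either case, (6) and (16) give $\delta_k\ge\frac12\beta a\gamma_0\Delta_k$. Lemma 1 then yields

$$1-\rho_k\le\frac{2\Lambda}{\beta a\gamma_0}\,b_k\Delta_k,$$

and the right-hand side tends to zero along these indices. Thus $\rho_k\ge\eta$ for all of them that are large enough.

In particular, no late unsuccessful iteration is followed by a successful one. Since $S$ is infinite, all late iterations are successful and have $\rho_k\ge\eta$. The radius is then eventually nondecreasing, contrary to (16). Hence $J=I(x_*)$. □

For almost all problems, the assumptions (AS.2), (AS.3), and (AS.5) hold automatically.

COROLLARY 9. *Let $f_0\in C^2(\mathbb R^n)$. For almost every $c\in\mathbb R^n$, the following is true of $f(x)=f_0(x)-c^Tx$. Every run that satisfies* (AS.1), *and either $b_k=o(k)$ or* (AS.4), *converges to a critical point $x_*$. If* (15) *holds, then $I(x_k)=I(x_*)$ for large $k$.*

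*Proof.* Restrict $f_0$ to the affine hull of a face of $X$. The gradient of this restriction is a $C^1$ map between spaces of equal dimension. By Sard's theorem, for almost every $c$, all stationary points of all the corresponding restrictions of $f$ are nondegenerate. This gives (AS.3) with $p=1$, and hence (AS.2).

By the inverse function theorem, the nondegenerate stationary points lie on countably many $C^1$ branches $x(c)$. Each branch depends only on the components of $c$ that are free on its face. The multiplier $[\nabla f_0(x(c))]_i-c_i$ of a fixed variable therefore vanishes only on a null set, which gives (AS.5).

The value of $f$ on a branch has gradient $-x(c)$ with respect to $c$. Thus, outside another null set, distinct critical points have distinct values. By Theorem 7, the set $L$ consists of critical points with a common value, so it is a single point. Theorem 8 completes the proof. □

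## 6. Two counterexamples.

Yuan [23] showed that noncritical limit points can occur when any decrease in $f$ is accepted, that is, when $\mu=0$. In the following examples, by contrast, every model is strictly convex, every step is its unconstrained minimizer, and $\rho_k\ge1$ for all $k$. The examples are therefore valid for all $\mu$, $\eta$, and $\beta$.

The first shows that $o(k^p)$ cannot be replaced by $O(k^p)$ in Theorem 7(c). Letting $d\to\infty$ in it shows that the exponent $\frac12$ in Theorem 7(a) cannot be increased, even for polynomials.

THEOREM 10. *Let $d$ be a positive integer, $p=d/(2d-1)$, and*

$$f(\xi,\zeta,w)=\xi\zeta+w^{2d},\qquad X=[-1,1]^3.$$

*There is a run satisfying* (AS.1), (AS.3), (AS.5), (15), *and $b_k=O(k^p)$ that has a noncritical limit point and whose active set changes infinitely often.*

*Proof.* Take $w_0>0$ small, $\Delta_k\equiv2$, and $K=\{4,16,64,\dots\}$. Define

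$$\begin{aligned}
x_k&=(0,0,w_k),&w_{k+1}&=w_k-w_k^{4d-1}&&(k\notin K),\\
x_k&=(1,w_k^{6d},w_k),&w_{k+1}&=\big(1-\tfrac1{4d}\big)w_k&&(k\in K).
\end{aligned}$$

With $s_k=x_{k+1}-x_k$, we have $g_k^Ts_k<0$. The matrix

$$B_k=I-\frac{s_ks_k^T}{\|s_k\|^2}+\frac{g_kg_k^T}{|g_k^Ts_k|}$$

is then positive definite and satisfies $B_ks_k=-g_k$. Hence $s_k$ minimizes the model, and $\delta_k=\frac12|g_k^Ts_k|$.

For $k\notin K$, we have $\delta_k=dw_k^{6d-2}$, while the actual decrease is $2dw_k^{6d-2}(1+O(w_k^2))$. For $k\in K$, we have $\delta_k=w_k^{6d}+\frac14w_k^{2d}$, while the actual decrease is at least $w_k^{6d}+(1-e^{-1/2})w_k^{2d}$. In both cases $\rho_k\ge1$, and

$$\|B_k\|\le1+\|g_k\|^2/(2\delta_k)=O(w_k^{-2d}).$$

Let $W_k=w_k^{-(4d-2)}$. For $k\notin K$, the increment $W_{k+1}-W_k$ lies between two positive constants. For $k\in K$, we have $W_k<W_{k+1}<3W_k$. Thus $w_k\to0$ and

$$W_{4^{j+1}}\le3W_{4^j}+O(4^j).$$

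It follows that $W_k=O(k)$, and hence that $b_k=O(k^p)$.

The limit points are the origin, which is interior, and $(1,0,0)$, where the gradient is $(0,1,0)$. The latter is not critical, so (AS.5) holds. Near $(1,0,0)$ the reduced gradient is bounded away from zero, and near the origin $f\le c\|\nabla f\|^{2p}$ for some constant $c$. This gives (AS.3).

The minimizer of $m_k$ along $-g_k$ is at distance at most $|g_k^Ts_k|/\|g_k\|$ from $x_k$, and this distance is small. Also $[g_k]_1>0$ for $k\in K$. Every Cauchy point is therefore interior, and (15) holds. Finally, the bound $\xi\le1$ is active exactly when $k\in K$. □

For $d=1$, the objective is quadratic and the matrices obey Powell's linear growth condition.

The second example shows that (AS.2) cannot be omitted for the PSB update itself. As in [15], we prescribe the iterates and recover the function from Whitney's extension theorem [22]. We need the following case of that theorem. Suppose that values $F(x)$ and vectors $G(x)$ are given on a compact set $E$, and that

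$$\frac{\|G(x')-G(x)\|}{\|x'-x\|}+\frac{|F(x')-F(x)-G(x)^T(x'-x)|}{\|x'-x\|^2} \tag{17}$$

tends to zero uniformly for $x,x'\in E$ as $0<\|x'-x\|\to0$. Then some $C^2$ function has values $F$, gradients $G$, and zero Hessian on $E$.

THEOREM 11. *There are a function $f\in C^2(\mathbb R^2)$ with compact level sets and a run without bounds, using the dense PSB update at every iteration, such that every $B_k$ is positive definite,*

$$s_k=-B_k^{-1}g_k,\qquad\rho_k=1,\qquad\text{and}\qquad\limsup_{k\to\infty}\|g_k\|=1.$$

*Condition* (1) *fails for this run.*

*Proof.* We choose the vectors $g_k$ successively. They determine the steps $s_k=-B_k^{-1}g_k$, the points $x_{k+1}=x_k+s_k$, and the matrices.

In an orthonormal frame whose first vector is along $s_k$, the update replaces the first row and column of $B_k$ by $y_k/\|s_k\|$ and leaves the remaining entry unchanged. For given $s_k$, the difference $B_{k+1}-B_k$ is linear in $y_k-B_ks_k=g_{k+1}$. We call iteration $k$ *aligned* if, in this frame,

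$$B_k=\operatorname{diag}(a,A),\quad0<a<A,\qquad s_k=(h,0),\qquad g_k=(-ah,0).$$

The construction uses three operations.

*Realignment.* Suppose that $B_k$ has distinct positive eigenvalues. Take $g_{k+1}=-tv$, where $v$ is a unit vector and $t\ne0$ is small. Consider the map that sends $v$ to the unit eigenvector of $B_{k+1}$ for its smaller eigenvalue. For small $t$, it carries a short closed arc around the corresponding eigenvector of $B_k$ continuously into itself, so it has a fixed point. With this choice of $v$, iteration $k+1$ is aligned. By the choice of $t$, its step may be arbitrarily short and have either orientation, and $B_{k+1}$ may be arbitrarily close to $B_k$.

*Extension.* At an aligned iteration, let $h'>0$ be given. Put $a'=ah/(h+h')$ and $y_k=(a'h,0)$. Then iteration $k+1$ is aligned, with eigenvalues $a'<a$ and $A$, with step $(h',0)$, and with $\|g_{k+1}\|\le ah$.

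*Tilt.* At an aligned iteration with $a\le1$ and $A$ large, take $0<|c|\le1$ and $y_k=h(a/2+c^2/A,\ c)$. Then

$$B_{k+1}=\begin{pmatrix}a/2+c^2/A&c\\c&A\end{pmatrix},\qquad g_{k+1}=h\begin{pmatrix}c^2/A-a/2\\c\end{pmatrix},\qquad s_{k+1}=h\begin{pmatrix}1\\-2c/A\end{pmatrix}. \tag{18}$$

The two predicted decreases are

$$\delta_k=\tfrac12ah^2,\qquad\delta_{k+1}=\tfrac12(a/2+c^2/A)h^2. \tag{19}$$

The matrix in (18) equals $\operatorname{diag}(a/2,0)+Avv^T$, where $v=(c/A,1)$. It is therefore positive definite, with smaller eigenvalue at most $a/2$ and larger eigenvalue at least $A+c^2/A$. Its eigenvectors have turned through an angle $O(|c|/A)$, in a sense determined by the sign of $c$.

We complete the tilt by a realignment at iteration $k+1$. Iteration $k+2$ is then aligned, and we can ensure that its smaller eigenvalue is at most $2a/3$ and its larger one at least $A+c^2/(2A)$.

We now combine these operations in stages $j\ge j_0$, with $j_0$ large. Put

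$$\epsilon_j=8^{-j},\qquad P_j=\big((-1)^j(1+2^{-j}),\,0\big),\qquad Q_j=\tfrac12(P_j+P_{j+1})=\big((-1)^j2^{-j-2},\,0\big).$$

Let $e$ denote the current unit eigenvector for the smaller eigenvalue, followed through the small rotations just described. Let $e^\perp$ be its counterclockwise rotation by a right angle. Stage $j$ begins at an aligned iteration with $a,\ 1/A,\ h\le\epsilon_j$, and proceeds as follows.

1. Perform one or more tilts with $|c|=\epsilon_j$, until $a\le\epsilon_{j+1}$ and $1/A\le\epsilon_{j+1}$. The eigenvalue bounds show that finitely many suffice. Make each new $h$ at most one tenth of its predecessor. Choose the signs of $c$ to oppose the accumulated rotation, and take the realignments small enough, so that $e$ turns by only $O(\epsilon_j)$ in all. Orient the last new step along $(-1)^{j+1}e$.

2. Perform an extension to the length $h'=\frac12\|P_{j+1}-P_j\|$, which lies between $1$ and $2$.

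3. Perform one tilt with $|c|=1/h'$. Choose the sign so that the gradient in (18) has component $+1$ along $e^\perp$. The realignment of this tilt begins stage $j+1$, with $h\le\epsilon_{j+1}$.

Stage $j$ thus consists of a cluster of points joined by short steps, followed by two long steps through an *intermediate point*. During the stage, $e$ changes by $O(\epsilon_j)$, and the total displacement is $(-1)^{j+1}2h'e+O(\epsilon_j)$. These errors form a geometric series.

After a rigid motion, under which the algorithm is invariant, we may therefore assume that $e=(1,0)+O(\epsilon_j)$ in stage $j$ and that its cluster lies within $O(\epsilon_j)$ of $P_j$. The gradients in this cluster are $O(\epsilon_j)$. The intermediate point is $Q_j+O(\epsilon_j)$, and its gradient is $(0,1)+O(\epsilon_j)$.

By (19), the predicted decreases of stage $j$ add up to $O(\epsilon_j)$. We may thus define

$$F(x_k)=\sum_{i\ge k}\delta_i,\qquad G(x_k)=g_k.$$

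Let $E$ consist of the iterates and their three limit points. At $(\pm1,0)$ we set $F=0$ and $G=0$, and at the origin we set $F=0$ and $G=(0,1)$.

It remains to estimate (17). Consider first two points of the same cluster. The earlier is one of the first two points of a short tilt or of the extension; let $h$ be the initial step length of that operation. After a tilt, all later points of the cluster lie within $h/3$ of its endpoint, which is at distance at least $h$ from both of its first two points. The two points under consideration are therefore at least $h/2$ apart. By (18) and (19), their gradients are $O(\epsilon_jh)$ and their values differ by $O(\epsilon_jh^2)$. Hence (17) is $O(\epsilon_j)$.

Consider next any other pair of points of $E$ at distance less than $\frac12$. They lie near the same limit point, and one of them may equal it. If the earlier belongs to stage $j$, their distance is at least a constant times $2^{-j}$. Both numerators in (17) are $O(\epsilon_j)$, where near the origin we use the fact that the second coordinates are $O(\epsilon_j)$. Hence (17) is $O(4^j\epsilon_j)=O(2^{-j})$.

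Each stage has finitely many points, all isolated in $E$. So $j\to\infty$ as the distance between the two points tends to zero, and Whitney's theorem provides $f$. We modify $f$ outside a large disc to make its level sets compact. The definition of $F$ gives $\rho_k=1$, and all steps are admissible with $\Delta_k\equiv3$. The gradient norms tend to one at the intermediate points and to zero at the others.

Finally, (19) shows that the decrease from an intermediate point $x_k$ is at least $1/(2A)$, while $b_k\ge A$ by (18). Thus (1) fails. □
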